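# Master equation of discrete-time Stackelberg mean field games: a short proof for stagewise commitment and a counterexample for full commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time Stackelberg mean field game of Vasal (arXiv:2209.03186), which has several leaders, major and minor followers, and finite type and action sets. The main theorem of that paper asserts that a backward-forward recursion produces an equilibrium in which the leaders commit to entire dynamic policies. We show that this is false as stated: in a two-period example the recursion has a unique solution, but no such equilibrium exists. We then give a short proof of a corrected theorem. Suppose that the recursion has a solution and that no player's type transition depends on another player's private type. Then the followers' strategies are optimal against all history-dependent deviations, the mean field is consistent, and each leader's strategy is optimal when commitments are announced and answered one period at a time. The proof consists of one application of Bayes' rule and one telescoping sum. A second example shows that the assumption on transitions cannot be dropped.

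## I. Introduction

A government that announces a subsidy, or a platform that announces a fee, faces a population that plans ahead. An announcement about next year changes what the population does this year. It therefore matters whether a leader can bind herself for the whole horizon or only for the current period.

Stochastic games [3] model such repeated interaction, and mean field games [4], [5] extend the model to large populations. In a Stackelberg game, leaders commit first and followers respond. Vasal [1] combines these features with private Markovian types, extending the single-leader model of Vasal and Berry [2]. Theorem 1 of [1] asserts that a backward-forward recursion, called the master equation, yields a Stackelberg mean field equilibrium with multiple leaders (SMFE-ML).

In this paper, we look for a simple proof of that theorem. **It cannot be proved at its stated strength, because it is false** (Theorem 2). We prove a corrected version (Theorem 1), which differs from it in two ways.

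1. When a leader deviates, the followers answer her announcements period by period. They do not optimize against her whole future policy.
2. A player's type transition may depend on her own type and action, the public actions and the mean field, but not on the other players' private types.

Theorem 2 shows that the first change cannot be omitted, and Proposition 1 shows the same for the second. As in [1], we assume that the recursion has a solution. The proof in [1] runs a separate induction, with its own supporting lemmas, for each of the three classes of players. Here one identity serves all three classes. It needs no reduction to Markov strategies, and it also covers the discounted infinite horizon with bounded rewards and values.

The ingredients are known. The recursion for the followers comes from Vasal, Sinha and Anastasopoulos [6] and Ouyang, Tavafoghi and Teneketzis [7]. The verification arguments in those papers are the closest to ours, and our Lemma 1 is the belief property on which they rest. Our Lemma 2 is a form of the performance difference identity of Kakade and Langford [8].

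The distinction between full commitment and stagewise, or *feedback*, commitment goes back to Simaan and Cruz [9]; see also [10]. Our first example uses the time inconsistency described by Kydland and Prescott [11]. For stochastic games with a public state, Bucarey et al. [12] and Dibangoye et al. [13] show that backward induction can miss the optimal commitment. We know of no earlier correction of [1].

Section II gives the model and Section III the equilibrium notion. Section IV presents the algorithm and the main results. Sections V and VI treat two special cases, and Section VII concludes. The main proofs are in the appendices.

### A. Notation

Random variables are uppercase and their values lowercase. Subscripts denote time, superscripts denote players, and $a_{t:n}=(a_t,\dots,a_n)$. The set of probability measures on a finite set $\mathcal S$ is $\mathcal P(\mathcal S)$. Statements about conditional probabilities hold almost surely.

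## II. Model

The horizon is $\{1,\dots,T\}$ and the discount factor is $\delta\in(0,1]$. There is a finite set $\mathcal L$ of leaders, a finite set $\mathcal M$ of major followers, and an infinite population of identical minor followers. Put $\mathcal N=\mathcal L\cup\mathcal M$, and let $f$ denote one minor follower. For a player $i\in\mathcal N\cup\{f\}$, write $-i=\mathcal N\setminus\{i\}$. In particular, $-f=\mathcal N$.

Player $i$ has a private type $x_t^i\in\mathcal X^i$ and takes an action $a_t^i\in\mathcal A^i$. Both sets are finite. The actions $a_t=(a_t^j)_{j\in\mathcal N}$ are public. So is the mean field $z_t\in\mathcal P(\mathcal X^f)$, which describes the types of the minor followers.

The history $h_t^i$ of player $i$ consists of $z_{1:t}$, $a_{1:t-1}$, her own types $x^i_{1:t}$ and her own past actions. A strategy $\sigma^i$ maps histories to $\mathcal P(\mathcal A^i)$, and players randomize independently. Her reward $R_t^i(z_t,x_t^i,x_t^{-i},a_t^i,a_t^{-i})$ is not part of her history.

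Initial types are independent, with laws $\pi_1^j$ for $j\in\mathcal N$ and $z_1$ for the minor followers. Given the past, the next types are drawn independently.

**Assumption 1.** The law of $X_{t+1}^i$ given the past is a kernel $Q^i(\cdot\mid z_t,x_t^i,a_t^i,a_t^{-i})$.

Equation (1) of [1] also allows $Q^i$ to depend on $x_t^{-i}$. However, the independence calculation in Appendix A of [1] already drops this dependence across classes of players. For $j\in\mathcal N$ we abbreviate the kernel to $Q^j(\cdot\mid z,x^j,a)$.

## III. Preliminaries

### A. Stackelberg mean field equilibrium with multiple leaders

At each public history the players share a belief $\pi_t=(\pi_t^j)_{j\in\mathcal N}$ about the current types. Player $i$ evaluates her reward-to-go by taking the types $X_t^j$, $j\in-i$, to be independent with laws $\pi_t^j$. The following is Definition 1 of [1], as spelled out in its equations (3)–(9) and in the three parts of the proof of its Theorem 1.

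**Definition 1.** A profile $\tilde\sigma$, together with a mean field, is an *SMFE-ML* if the following hold.

- **(a)** At every history, each major or minor follower's strategy maximizes her reward-to-go over all strategies. She takes the other strategies and the mean field process as given.
- **(b)** The mean field is the one generated by $\tilde\sigma$.
- **(c)** At no history can a leader $i$ increase her reward-to-go by committing to another strategy $\sigma^i$. Here the other leaders keep their strategies, and the followers reply with an equilibrium against the whole of the leaders' new profile.

### B. Common agent approach

Following [14], we describe play by *prescriptions* $\gamma^i:\mathcal X^i\to\mathcal P(\mathcal A^i)$. A profile $\gamma=(\gamma^l,\gamma^m,\gamma^f)$ lists the prescriptions of the leaders, the major followers and the minor followers.

The *public state* is $s=(\pi,z)$. After public actions $a$, it moves to $G(s,\gamma,a)=(\pi',z')$, where

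$$
\pi'^{\,j}(y)=\frac{\sum_{x}\pi^j(x)\,\gamma^j(a^j|x)\,Q^j(y|z,x,a)}{\sum_{x}\pi^j(x)\,\gamma^j(a^j|x)},\qquad j\in\mathcal N, \tag{1}
$$

$$
z'(y)=\sum_{\bar x,\bar a,x^f,a^f}\Big[\prod_{j\in\mathcal N}\pi^j(\bar x^j)\gamma^j(\bar a^j|\bar x^j)\Big]\,z(x^f)\,\gamma^f(a^f|x^f)\,Q^f(y|z,x^f,a^f,\bar a). \tag{2}
$$

If the denominator in (1) vanishes, we omit the factors $\gamma^j$ from both sums, as in [6]. Equation (2) is the update (10) of [1], which averages over the public actions. One may use the realized $a$ instead. Our inequalities need only that $z'$ is a function of $(s,\gamma,a)$.

A *plan* $\boldsymbol\gamma$ from $(t,s)$ specifies, for each $n\ge t$, a prescription profile $\gamma_n$ as a function of the public actions $C_n=A_{t:n-1}$. It generates the states

$$
S_t=s,\qquad S_{n+1}=G(S_n,\gamma_n,A_n).
$$

Thus $S_n=(\pi_n,Z_n)$ is also a function of $C_n$.

Fix a player $i$, a plan from $(t,s)$ and a strategy $\sigma^i$. Her history $H_t^i$ may be fixed, or drawn from any finitely supported law. Independently of it, draw $X_t^{-i}$ from $\prod_{j\in-i}\pi^j$. Each $j\in-i$ then plays $A_n^j\sim\gamma_n^j(\cdot|X_n^j)$, while $i$ plays $\sigma^i$. Her reward-to-go is

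$$
J^i(\sigma^i,\boldsymbol\gamma)=\mathbb E\sum_{n=t}^T\delta^{n-t}R_n^i .
$$

## IV. Algorithm and main results

### A. Backward recursion

This is the recursion (20)–(22) of [1], with evident misprints in the player indices corrected. Set $V_{T+1}^i=0$. Given $V_{t+1}^i$, define

$$
q_t^i(s,\gamma,x^i,a^i)=\sum_{x^{-i},a^{-i},y}\Big[\prod_{j\in-i}\pi^j(x^j)\gamma^j(a^j|x^j)\Big]Q^i(y|z,x^i,a^i,a^{-i})\Big[R_t^i+\delta V_{t+1}^i\big(G(s,\gamma,a),y\big)\Big], \tag{3}
$$

where $R_t^i$ is evaluated at $(z,x^i,x^{-i},a^i,a^{-i})$. Also define

$$
v_t^i(s,\gamma,x)=\sum_{b\in\mathcal A^i}\gamma^i(b|x)\,q_t^i(s,\gamma,x,b).
$$

Call $(\gamma^m,\gamma^f)$ a *stage response* to $\gamma^l$ at $(t,s)$ if

$$
v_t^j(s,\gamma,x)=\max_b q_t^j(s,\gamma,x,b)\qquad\text{for all } j\in\mathcal M\cup\{f\},\ x\in\mathcal X^j .
$$

There may be several stage responses, and [1] does not specify a selection. Let $B_t(s,\gamma^l)$ be either the set of all of them or the subset chosen by any fixed tie-breaking rule.

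For each $s$, the recursion chooses a profile $\theta_t[s]$ satisfying two conditions.

- **(F)** The followers' part of $\theta_t[s]$ is a stage response to the leaders' part.
- **(L)** For every leader $i$ and type $x$, we have $v_t^i(s,\gamma,x)\le v_t^i(s,\theta_t[s],x)$ whenever $\gamma^k=\theta_t^k[s]$ for all other leaders $k$ and $(\gamma^m,\gamma^f)\in B_t(s,\gamma^l)$.

It then sets, for every player $i$,

$$
V_t^i(s,x)=v_t^i(s,\theta_t[s],x). \tag{4}
$$

### B. Forward recursion

Let $\boldsymbol\theta$ be the plan $\gamma_n=\theta_n[S_n]$. Started from $(\pi_1,z_1)$, it defines the beliefs, the mean field and the strategies

$$
\tilde\sigma_n^i(\cdot|h_n^i)=\theta_n^i[s_n](\cdot|x_n^i).
$$

Theorem 1 of [1] asserts that $\tilde\sigma$ satisfies (a), (b) and (c). We replace (c) by optimality against the following deviations.

**Definition 2.** A *stagewise deviation* of leader $i$ from $(t,s)$ is a strategy $\sigma^i$ together with a plan $\boldsymbol\gamma$ such that, for all $n\ge t$:

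- **(D1)** $\mathbb P(A_n^i=\cdot\mid C_n,X_n^i)=\gamma_n^i(\cdot|X_n^i)$, under the law that defines $J^i(\sigma^i,\boldsymbol\gamma)$;
- **(D2)** $\gamma_n^k=\theta_n^k[S_n]$ for every other leader $k$;
- **(D3)** $(\gamma_n^m,\gamma_n^f)\in B_n(S_n,\gamma_n^l)$.

In words, the leader truthfully announces her current prescription in each period. The followers respond to it, expecting $\theta$ to be played afterwards. This is the feedback notion of [9], [10].

The leader may deviate in every period and may use her entire private history. Indeed, for any $\sigma^i$, condition (D1) simply defines $\gamma_n^i$ on the types of positive probability, given the earlier prescriptions. If she plays by her prescriptions, (D1) holds from every initial history.

**Theorem 1.** *Suppose that Assumption 1 holds and that the backward recursion has a solution $(\theta,V)$. From every $(t,s)$ and every initial history:*

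1. *every player $i$ has $J^i(\tilde\sigma^i,\boldsymbol\theta)=\mathbb E\,V_t^i(s,X_t^i)$;*
2. *every major or minor follower $i$ has $J^i(\sigma^i,\boldsymbol\theta)\le J^i(\tilde\sigma^i,\boldsymbol\theta)$ for all strategies $\sigma^i$;*
3. *every leader $i$ has $J^i(\sigma^i,\boldsymbol\gamma)\le J^i(\tilde\sigma^i,\boldsymbol\theta)$ for all stagewise deviations $(\sigma^i,\boldsymbol\gamma)$.*

*Moreover, the mean field is consistent. Thus $\tilde\sigma$ satisfies (a), (b) and the stagewise form of (c).*

*Proof.* See Appendices A and B. ∎

The next two results show that neither restriction in Theorem 1 can be removed.

**Theorem 2.** *For every $\delta\in(0,1]$ there is a two-period game satisfying Assumption 1, with one leader and one major follower, in which the recursion has a unique solution and the resulting profile violates (c). This game has no SMFE-ML. Hence Theorem 1 of [1] is false.*

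**Proposition 1.** *If the kernels may depend on the other players' types, as in (1) of [1], there is a three-period game in which the recursion is solvable and every solution violates (a).*

*Proof.* Both examples are in Appendix C. ∎

**Remark.** The gap in [1] lies in its appendix "Part 3: Leaders". The followers' period-$t$ response is computed there against the equilibrium continuation $\tilde\sigma_{t+1:T}$. It is then used as a response to the deviating continuation $\sigma_{t+1:T}$. These two responses can differ, as they do in Theorem 2. Responses of the first kind are the ones in (D3).

## V. Special case 1: Myopic followers

The proof of Theorem 1 treats one player at a time. It therefore remains valid if each player has her own discount factor in $[0,1]$. If the followers ignore the future, we recover optimality against whole-horizon commitments in prescription form. Bucarey et al. [12] prove an analogous statement for games with a public state.

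**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that there is one leader, that the followers have discount factor $0$, and that $B_t$ contains all stage responses. Consider any plan from $(t,s)$ in which the followers' prescriptions are best responses for every type at every public history. By following this plan, a leader of type $x$ earns at most $V_t^l(s,x)$.*

*Proof.* A follower's reward-to-go from action $b$ at time $n$ is now exactly $q_n^j(S_n,\gamma_n,X_n^j,b)$. Her best responses are therefore stage responses, which gives (D3). Condition (D1) holds because the leader follows her prescriptions, and (D2) is vacuous. Apply Theorem 1. ∎

## VI. Special case 2: Infinite horizon

**Corollary 2.** *Suppose that Assumption 1 holds, that $\delta<1$, and that the rewards are bounded and independent of time. Let $(\theta,V)$ be a time-independent solution of (F), (L) and (4), with $V$ bounded. Then the conclusions of Theorem 1 hold for $T=\infty$.*

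*Proof.* Truncate the rewards at a finite $T$. The right side of identity (5) in Appendix A acquires the extra term $-\delta^{T+1-t}\,\mathbb E\,V^i(S_{T+1},X_{T+1}^i)$, which tends to $0$ as $T\to\infty$. The argument of Appendix B then applies unchanged. ∎

## VII. Conclusion

When the master equation of [1] is solvable and the type transitions satisfy Assumption 1, it computes a feedback Stackelberg equilibrium. It does not in general compute an SMFE-ML, and an SMFE-ML need not exist even when the equation has a unique solution. We have not addressed the solvability of the recursion, the converse theorem of [1], or its variant with infinitely many leaders.

## Appendix A: Two lemmas

Fix a player $i$, an arbitrary plan $\boldsymbol\gamma$ from $(t,s)$ and an arbitrary strategy $\sigma^i$.

**Lemma 1.** *For each $n\ge t$, given $H_n^i$, the types $X_n^j$, $j\in-i$, are independent with laws $\pi_n^j$.*

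*Proof.* For $n=t$ this is the definition. Suppose that it holds at time $n$, and condition on $H_n^i=h$. This fixes $\pi_n$, $z_n$, $\gamma_n$ and $x_n^i$. By Assumption 1, the probability of actions $(a^i,a^{-i})$ and next types $(y^i,y^{-i})$ is

$$
\sigma_n^i(a^i|h)\,Q^i(y^i|z_n,x_n^i,a^i,a^{-i})\prod_{j\in-i}\Big[\sum_{x}\pi_n^j(x)\,\gamma_n^j(a^j|x)\,Q^j(y^j|z_n,x,a)\Big].
$$

Player $i$ next observes $(a^i,a^{-i},y^i)$. She also observes $z_{n+1}$, which is determined by $h$ and $a$. The first two factors do not involve $y^{-i}$, so conditioning on her observation normalizes each bracket separately as a function of $y^j$. If the observation has positive probability, every normalizing sum is positive, and the result is (1). ∎

Define the *one-period gain*

$$
\Delta_n=q_n^i(S_n,\gamma_n,X_n^i,A_n^i)-V_n^i(S_n,X_n^i).
$$

**Lemma 2.**

$$
J^i(\sigma^i,\boldsymbol\gamma)=\mathbb E\,V_t^i(s,X_t^i)+\sum_{n=t}^T\delta^{n-t}\,\mathbb E\,\Delta_n . \tag{5}
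$$

*Proof.* Given $H_n^i$, the action $A_n^i$ is independent of $X_n^{-i}$. By Lemma 1, the weights in (3) are therefore the conditional law of $(X_n^{-i},A_n^{-i},X_{n+1}^i)$ given $(H_n^i,A_n^i)$. Hence

$$
\mathbb E\,\Delta_n=\mathbb E\big[R_n^i+\delta V_{n+1}^i(S_{n+1},X_{n+1}^i)-V_n^i(S_n,X_n^i)\big].
$$

Multiply by $\delta^{n-t}$ and sum over $n$. The values telescope, and $V_{T+1}^i=0$. ∎

## Appendix B: Proof of Theorem 1

By (5), it suffices to determine the sign of $\mathbb E\,\Delta_n$.

**Part 1: Values.** Under $(\tilde\sigma^i,\boldsymbol\theta)$, equation (4) gives $\mathbb E[\Delta_n\mid H_n^i]=0$.

**Part 2: Major and minor followers.** Under the plan $\boldsymbol\theta$, condition (F) and (4) give
$$V_n^i(S_n,x)=\max_b q_n^i(S_n,\gamma_n,x,b).$$
So $\Delta_n\le0$, whatever action the follower takes.

**Part 3: Leaders.** Under a stagewise deviation, (D1) gives

$$
\mathbb E[\Delta_n\mid C_n,X_n^i]=v_n^i(S_n,\gamma_n,X_n^i)-V_n^i(S_n,X_n^i).
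$$

By (D2) and (D3), condition (L) applies to $\gamma_n$. Together with (4), it shows that the right side is at most $0$.

Finally, start from $(\pi_1,z_1)$ and apply Lemma 1 with $i=f$. It shows that under $\tilde\sigma$ the types in $\mathcal N$ have law $\prod_j\pi_n^j$ given the public history. The mean field generated by $\tilde\sigma$ therefore obeys (2) with $\gamma=\theta_n[S_n]$, which is how the forward recursion defines it. ∎

## Appendix C: Counterexamples

In both examples the minor followers have one type and one action. The mean field is then constant, so it does not matter whether it is frozen or recomputed after a deviation.

*Proof of Theorem 2.* Let $T=2$. The leader has a single type and chooses a subsidy $u\in\{0,1\}$. The major follower has a type $x\in\{0,1\}$ and chooses an investment $b\in\{0,1\}$. Her type starts at $x_1=0$ and evolves by $x_{t+1}=b_t$. The rewards in each period are

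$$
R^l=2x-u,\qquad R^m=\frac{2}{\delta}\,ux-b .
$$

Write $p=\pi^m(1)$.

*The recursion.* At $t=2$ we have $q_2^m=\frac2\delta\gamma^l(1)x-b$. The only stage response to any $\gamma^l$ is therefore $b=0$, for both types. The leader's objective is $2p-\gamma^l(1)$, so she chooses $u=0$. Thus $V_2^m=0$ and $V_2^l=2p$.

At $t=1$ the follower's continuation value is $0$, so her only stage response is again $b=0$. The next value of $p$ is then $0$. The leader's objective is again $2p-\gamma^l(1)$, and she chooses $u=0$. The solution is thus unique at every state. From the initial state $p=0$, it gives the leader $0$.

*A profitable commitment.* Let the leader commit to $u_1=0$ and $u_2=1$, regardless of the history. The follower's total reward is

$$
-b_1+\delta\Big(\frac2\delta\,b_1-b_2\Big)=b_1-\delta b_2 .
$$

Every best response has $b_1=1$ and $b_2=0$. The leader earns $\delta(2-1)=\delta>0$, so (c) fails.

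*Nonexistence.* In any SMFE-ML, condition (c) at $t=2$ forces $u_2=0$ at every history. Condition (a) then forces $b_1=0$, so the leader earns at most $0$. The commitment above earns $\delta$, contradicting (c) at $t=1$. ∎

The same game has two useful variants.

- Replace the major follower by the minor population, with $R^l=2z(1)-u$ and $p=z(1)$. The calculation is unchanged, provided the mean field responds to the leader's deviation, as it does in (21c) of [1]. Under that reading, Theorem 1 of [2] also fails.
- Take $T=\infty$ and $\delta<1$. The zero actions, with $V^m=0$ and $V^l=2p$, solve the stationary equations. The commitment $u=(0,1,0,0,\dots)$ still earns $\delta$, so the infinite-horizon theorem of [1] also fails.

*Proof of Proposition 1.* Let $T=3$ and $\delta=1$. The leader has one action, zero reward and a constant type $\xi$, uniform on $\{0,1\}$. The major follower's type lies in $\{*,0,1,\dagger\}$ and starts at $*$. It moves from $*$ to $\xi$, and from every other value to $\dagger$. She chooses $b\in\{0,1\}$ and receives $-2b$ in periods 1 and 2. In period 3 she receives $1$ if $b=\xi$, and $0$ otherwise.

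Condition (L) is trivial, and at $t=3$ any maximizing action satisfies (F). Whatever belief update is used, $V_3^m\in[0,1]$. Hence $b=0$ is the unique stage response at $t=2$, and $V_2^m\in[0,1]$. The same argument applies at $t=1$.

So the recursion is solvable, and under every solution the public state at time 3 is deterministic. The follower's type is then $\dagger$, so her last action is independent of $\xi$ and she earns $1/2$. The strategy that plays $0$, $0$ and then her remembered type $x_2^m=\xi$ earns $1$. Thus (a) fails. ∎
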